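# The Exact Price of Delay in Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delay-aware hierarchical federated learning (DFL) lets each device mix its current local model with a stale global model. We determine how far this idea can be improved. Let a global interval have $\tau$ local steps, each contracting by a factor $r$, and let the round-trip delay be $\Delta<\tau$. A combiner that stores one extra vector brings the devices to a common model at the linear rate

$$\rho_\star=\big(r^{-2(\tau-\bar\Delta)}+r^{-2\bar\Delta}-1\big)^{-1/2},\qquad \bar\Delta=\min\{\Delta,\tau/2\},$$

for all smooth strongly convex losses. At the classical optimal step size, and for $2\le\Delta\le\tau-4$, no combiner has a better worst-case rate. This holds even with unlimited memory and with weights chosen in full knowledge of the losses. We also find the exact rate when the delay spans several intervals, and the exact rate of combiners that use only information relayed by the cloud. The gap between the two classes is unbounded.

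---

Federated learning (FL) trains a model on data that stay at the edge devices, by alternating local gradient steps with model averaging [2]. In a hierarchical network, averaging at a nearby edge server is fast and averaging at the cloud is slow. The devices keep training while they wait, so the global model is out of date when it arrives.

Lin, Hosseinalipour, Michelusi and Brinton [1] address this with DFL. At each global synchronization, a device takes a convex combination of the stale global model and its own current model. They give an $\mathcal O(1/k)$ bound under gradient noise, an order that cannot be improved even without delay. The delay shows up instead in the factor by which one interval contracts the error. In their Proposition 1, this factor is at best $1-\eta\mu(\tau-\Delta)$, for step size $\eta$ and strong convexity $\mu$.

This raises three questions. (i) *Lost computation:* how much of the work done during the delay can be recovered? (ii) *Model dispersion:* a positive combiner weight keeps the subnets apart, so is disagreement the price of recovering that work? (iii) *Value of the local model:* could a better cloud do as well without it? We answer all three by identifying the optimal combiner.

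**Summary of Contributions:**

- We propose a *reflected combiner* with the communication cost of DFL. It contracts at the rate $\rho_\star$ and leaves no dispersion in the noise-free limit. The guarantee holds for every step size up to $2/(\mu+\beta)$ and every level of gradient diversity (Theorem 1).
- We prove a lower bound for all combiners, including adaptive and time-varying ones (Theorem 2). It equals $\rho_\star$ at the step size $2/(\mu+\beta)$. At smaller step sizes it approaches $\rho_\star$ as the number of local steps grows.
- For $\Delta=D\tau$, we show that the optimal rate solves $2\rho^{D+1}=r^\tau(1+\rho^{2D})$. Combiners that use only information relayed by the cloud have optimal rate $r^{\tau/(D+1)}$ (Corollary 1).

Section I reviews earlier work and Section II sets up the model. Sections III and IV give the upper and lower bounds, and Section V compares them with DFL. The main text sketches the arguments, and the appendices contain complete proofs.

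## I. Related Work

We group earlier work by its relation to the problem, the lower bound, and the techniques.

**Merging Stale and Local Models.** Other merge rules include CoCoD-SGD [3], Overlap-Local-SGD [4], delayed gradient averaging [5] and eager updates [6]. The recent analyses of LOSCAR-SGD [7] and LACCO [8] treat homogeneous data with step sizes of order $1/(\beta\tau)$. Each of these works studies a particular rule. We know of no earlier result that identifies the best rate over all rules.

**Lower Bounds under Delay.** Our lower bound follows the chain method of Nesterov [9] and its distributed versions [10], [11]. Those give orders of magnitude for methods with direct access to local gradients. When every oracle answer is delayed, the delay multiplies the optimization time [12], [13]. Here a device sees its own progress immediately, which leads to a different law. Park and Ryu [14] found the exact complexity of iterating one contraction, with no network and no delay.

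**Origins of the Techniques.** The reflected combiner is a discrete scattering transformation [15]. Hatanaka et al. [16] used that transformation to prove asymptotic convergence of distributed optimization under delay. Reflection through the average also appears, without delay, in FedSplit [17]. We found our weights by Schwarz–Pick interpolation, in the spirit of [18], but the proofs do not use it. Our balanced instances have zero "average drift at optimum," a quantity introduced in [19]. The hard instance draws on three known ideas: iterated gradient maps need not be gradient maps [20], products of symmetric matrices can rotate [21], and curvature can be prescribed along a trajectory [22].

## II. System Model and Combiner Methodology

### A. Edge Network and Learning Model

We use the model of [1] with a constant step size. The devices are partitioned into subnets. Device $i$ has a loss $F_i$ and a weight $\pi_i>0$, with $\sum_i\pi_i=1$. The global loss $F=\sum_i\pi_iF_i$ has minimizer $w^*$.

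**Assumption 1 (Losses and Noise).** Each $F_i$ is $\mu$-strongly convex and $\beta$-smooth, with $0<\mu<\beta$. Given the past, each stochastic gradient is unbiased and has variance at most $\sigma^2$. The step size satisfies $0<\eta\le 2/(\mu+\beta)$.

The gradient step $w\mapsto w-\eta\nabla F_i(w)$ is then $r$-Lipschitz, where $r=1-\eta\mu$ [1, Fact 2].

For a stack $x=(x_i)$ of device models, write $\bar x=\sum_i\pi_ix_i$ and $\|x\|^2=\sum_i\pi_i\|x_i\|^2$. A single model is identified with the constant stack. Thus
$$\|x-w^*\|^2=\|\bar x-w^*\|^2+\|x-\bar x\|^2$$
counts both the optimality gap and the model dispersion. We measure heterogeneity by $\delta_*^2=\sum_i\pi_i\|\nabla F_i(w^*)\|^2$. In the notation of [1], $\delta_*\le\delta+\max_c\delta_c$.

All devices start from $w^0$. Each global interval consists of $\tau$ SGD steps. After any step, a subnet may replace its models by their weighted average. This local aggregation schedule is arbitrary, but is the same in every interval. Let $T_n(w)$ be the stack obtained from the common model $w$ after the first $n$ noise-free steps of an interval, and let $\bar T_n(w)$ be its average.

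We consider two regimes for the round-trip delay $\Delta$.

- *Short delay*, as in [1]: $1\le\Delta\le\tau-1$. Put $D=1$ and $\tau_1=\tau-\Delta$. An interval has two *phases*, of lengths $\tau-\Delta$ and $\Delta$.
- *Long delay*: $\Delta=D\tau$ for an integer $D\ge1$. Put $\tau_1=0$. An interval is a single phase of length $\tau$.

In interval $k$, device $i$ has three *snapshots*. These are its initial model $x_i^k$, its model $u_i^k$ at the upload instant $\tau_1$ steps later, and its final model $y_i^k$. The corresponding contraction factors are
$$q_1=r^{\tau_1},\qquad q=r^\tau,\qquad q_2=q/q_1 .$$

### B. General Combiners

DFL sets $x_i^{k+1}=(1-a)\bar u^k+a\,y_i^k$ for a weight $a\in[0,1)$. We allow any linear combination that respects the delay. The snapshots that can reach every device by the end of interval $k$ are
$$\mathcal G_k=\{w^0\}\cup\{x_l^j,\ u_l^j,\ y_l^{j-1}:\ \text{all devices } l,\ j\le k+1-D\}.$$

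**Definition 1 (Combiner).** A *combiner* chooses $x_i^{k+1}$ in the linear span of $\mathcal G_k$ and all snapshots of the subnet of $i$ from intervals $0,\dots,k$. The coefficients may be negative or random, and may depend on $i$, $k$, the history and the losses. A combiner is *cloud-only* if $x_i^{k+1}\in\operatorname{span}\mathcal G_k$.

This covers every policy for tuning the DFL weight. With plain SGD as the local solver and a linear outer optimizer, it also covers the rules of [3], [4], [6], [8] and the dense version of [7]. The rule of [8] is cloud-only.

With a constant step size, hierarchical FedAvg is generally biased even without delay. The next definition separates that bias from the effect of delay.

**Definition 2 (Balanced Instances and Achievable Rates).** An instance is *balanced* if $\bar T_{\tau_1}(w^*)=\bar T_\tau(w^*)=w^*$. A class of combiners *achieves* the rate $\rho$ if there are $C,\delta>0$ with the following property. On every noise-free balanced instance with $\|w^0-w^*\|\le1$ and $\delta_*\le\delta$, in any dimension, some combiner in the class gives $\|x^k-w^*\|\le C\rho^k$ for all $k$.

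On balanced instances, delay-free hierarchical FedAvg converges to $w^*$ at the rate $q$. Our upper bound does not require balance. Our lower bound holds in spite of it.

### C. The Reflected Combiner

For short delay, define
$$\rho_\star^{-2}=\begin{cases}q_1^{-2}+q_2^{-2}-1,& q_1\le q_2,\\[2pt] 2/(q_1q_2)-1,& q_1\ge q_2,\end{cases}\qquad\quad \rho_{\mathsf C}=\min\{q_1,\sqrt{q_1q_2}\}. \tag{1}$$
For long delay, define
$$2\rho_\star^{D+1}=q\,(1+\rho_\star^{2D}),\quad\rho_\star\in(0,1),\qquad\quad \rho_{\mathsf C}=q^{1/(D+1)}. \tag{2}$$
The root is unique because $\rho/\cosh(D\ln\rho)$ increases from $0$ to $1$ on $(0,1)$. The second formula for $\rho_\star$ in (1) is the case $D=1$ of (2).

The weights are
$$\gamma=\rho_\star^{2D},\qquad \alpha=\begin{cases}\gamma/q_2^2,&\Delta\le\tau/2,\\ (1+\gamma)/2,&\Delta>\tau/2,\end{cases}\qquad \nu=\frac{\alpha-\gamma}{1-\alpha}.$$
Each device keeps a memory $z_i^j$, with $z_i^j=w^0$ for $j\le0$. At the end of interval $k$, with $j=k+1-D$, it computes
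$$\begin{aligned}
h_i^k&=(1-\nu^2)\,\bar u^k+\nu^2\bar z^j-\nu\,(z_i^j-\bar z^j),\\
x_i^{k+1}&=\alpha\,y_i^k+(1-\alpha)\,h_i^k,\\
z_i^{k+1}&=(\alpha\,y_i^k-\gamma\,x_i^{k+1})/(\alpha-\gamma).
\end{aligned}\tag{3}$$

When $\Delta>\tau/2$ we have $\nu=1$. Then $\bar u^k$ is not needed, and $h_i^k=2\bar z^j-z_i^j$ is a reflection through the average. In all cases, a device uploads the single vector $(1-\nu^2)u_i^k+\nu(1+\nu)z_i^j$. It receives the average of these vectors $\Delta$ steps later and subtracts $\nu z_i^j$.

The second line of (3) is the DFL combiner. What changes is the global model, which is shifted against each device's earlier deviation.

## III. Convergence Analysis of the Reflected Combiner

Put $A=\dfrac{(\alpha-\gamma)^2}{\gamma(1-\gamma)}$ and $\theta=\dfrac{\alpha}{1+\gamma-\alpha}$.

**Lemma 1 (One Synchronization).** *We have $\gamma<\alpha\le(1+\gamma)/2$ and*
$$\frac{\alpha^2}{\gamma}q^2+(1+\gamma-2\alpha)q_1^2=\rho_\star^2. \tag{4}$$
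*If (3) maps arbitrary stacks $(u,y,z)$ to $(x^+,z^+)$, then*
$$\|x^+\|^2+A\|z^+\|^2\le\frac{\alpha^2}{\gamma}\|y\|^2+(1+\gamma-2\alpha)\|u\|^2+\gamma A\|z\|^2. \tag{5}$$

**Theorem 1 (Convergence at the Rate $\rho_\star$).** *Let $w^\circ$ be the fixed point of the contraction $(1-\theta)\bar T_{\tau_1}+\theta\bar T_\tau$. Under Assumption 1, the reflected combiner satisfies*
$$\mathbb E\|x^k-w^\circ\|^2\le\rho_\star^{2k}\,\mathcal E_0+\Big(1+\frac{(\alpha-\gamma)^2}{\gamma}\Big)\frac{\tau\eta^2\sigma^2}{1-\rho_\star^2},$$
*where*
$$\mathcal E_0=\|w^0-w^\circ\|^2+\frac{\|(\alpha-\gamma)(w^0-w^\circ)-\alpha(T_\tau(w^\circ)-w^\circ)\|^2}{\gamma(1-\rho_\star^2)}.$$
*Moreover, $\|w^\circ-w^*\|\le\eta\tau\beta\delta_*/\mu$. On balanced instances, $w^\circ=w^*$ and $\|T_\tau(w^*)-w^*\|\le\eta\tau\delta_*$, so the rate $\rho_\star$ is achieved.*

*Sketch of Proof:* Rule (3) has an equilibrium in which every device starts each interval at $w^\circ$. By Lemma 1, the squared distance to this equilibrium, plus a discounted sum over the memories, contracts by $\rho_\star^2$. See Appendix A. ∎

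The limit $w^\circ$ is common to all devices, however different their losses are. For $\Delta\ge\tau/2$ we have $\theta=1$, so $w^\circ$ is exactly the limit of delay-free hierarchical FedAvg.

## IV. Lower Bound for General Combiners

### A. Intermediate Quantities and Results

The hard instance has two subnets $c\in\{+1,-1\}$, each with one device of weight $1/2$. We build it in a Hilbert space and restrict it to finite dimension at the end.

Let $\mathcal H=\ell^2(\mathbb Z;\mathbb R^2)$. We call $v_j$ the $j$th *layer* of $v$, and write
$$\mathcal L_n=\{v: v_j=0\text{ for }j>n\},\qquad (Zv)_j=v_{j-1},\qquad m=(1,0)\in\mathbb R^2 .$$
An operator is *banded*, of width $B$, if it has the form $S=\sum_{|l|\le B}Z^lS_l$, where each matrix $S_l$ acts on every layer.

Given $\varrho\in(0,1)$, define the *symbol* $\hat S=\sum_l\varrho^{-l}S_l$. Let $[p]$ be the vector with layers $\varrho^jp$ for $j\ge0$ and $0$ for $j<0$. The symbol of a product is the product of the symbols, and
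$$S[p]-[\hat Sp]\ \text{ is supported on the layers } |j|\le B. \tag{6}$$
We use the same notation on $\mathcal H^2=\mathcal H\oplus\mathcal H$, whose layers lie in $\mathbb R^4$.

The first lemma describes local training that reveals one layer per interval.

**Lemma 2 (Layer Operators).** *Assign any factors in $(0,1)$ to the phases, and let $\varrho$ be the resulting value of $\rho_\star$ in (1) or (2). There are subspaces $\mathcal K_{c,n}$, increasing in $n$, with $\mathcal L_n\subset\mathcal K_{c,n}\subset\mathcal L_{n+D}$, and banded orthogonal operators with the following properties.*

*For short delay,*
$$U_c\mathcal K_{c,n}=\mathcal L_{n+1},\qquad V_c\mathcal L_{n+1}=\mathcal K_{c,n+1},\qquad \tfrac12\textstyle\sum_c q_1\hat U_cm=\tfrac12\sum_c q_1q_2\hat V_c\hat U_cm=m.$$
*For long delay,*
$$U_c\mathcal K_{c,n}=\mathcal K_{c,n+1},\qquad \tfrac12\textstyle\sum_c q\,\hat U_cm=m.$$

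The second lemma writes these operators as products of gradient steps. Put
$$\bar r=1-\frac{\eta(\beta+\mu)}2\ge0,\qquad \hat r=\frac{\eta(\beta-\mu)}2,\qquad r_n=r\Big(1-\frac{64\,\bar r}{\hat r\,n^2}\Big).$$
Call an operator *admissible* if it is self-adjoint and its spectrum lies in $(\bar r-\hat r,\bar r+\hat r)=(1-\eta\beta,1-\eta\mu)$.

**Lemma 3 (Factorization).** *Let $n\ge2$, $\bar r<g<r_n$, and let $U_{\pm1}$ be banded orthogonal operators on $\mathcal H$. There are banded admissible operators $S_{c,0},\dots,S_{c,n-1}$ on $\mathcal H^2$ whose product $J_c=S_{c,n-1}\cdots S_{c,0}$ satisfies:*

*(i) $J_c(v,0)=(g^nU_cv,0)$ for all $v$;*

*(ii) $J_c(\mathcal K\oplus\mathcal K)\subset U_c\mathcal K\oplus U_c\mathcal K$ for every subspace with $\mathcal K\subset U_c\mathcal K$.*

*One can also require (iii) that $S_{c,0}$ does not depend on $c$. If $n\ge4$, one can instead require (iii′) that $\frac12\sum_c\hat S_{c,0}(m,0)=(m,0)$.*

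The third lemma makes one fixed loss perform a prescribed sequence of steps. It uses the drift of a subnet along an extra coordinate as a clock.

**Lemma 4 (Fixed Losses).** *Let $S_{c,t}$ be admissible operators on $\mathcal H^2$ and let $b_{c,t}\in\mathcal H^2$, for $0\le t<\tau$. Let $R>0$. There are $r_0\in(0,1)$, $H>0$, and $\mu$-strongly convex, $\beta$-smooth losses $F_{\pm1}$ on $\mathbb R\times\mathcal H^2$, with $\nabla F_{+1}-\nabla F_{-1}$ bounded, whose gradient steps $G_c$ satisfy:*

*(i) the second component of $G_c(s,v)$ always lies in $\operatorname{span}\{v,\,S_{c,t}v,\,b_{c,t}:0\le t<\tau\}$;*

*(ii) with $s_t=H\frac{1-r_0^t}{1-r_0}$, if $|s-cs_t|\le1$ and $\|v\|\le R$, then $G_c(s,v)=(r_0s+cH,\ S_{c,t}v+b_{c,t})$.*

### B. The Optimal Rate

**Theorem 2 (Lower Bound).** *Suppose that the first phase has at least four steps, that the second phase (if any) has at least two, and that $r_n>\bar r$ for each phase length $n$. Let $\underline\rho$ be the value of $\rho_\star$ in (1) or (2) when each phase factor $r^n$ is replaced by $r_n^n$. Fix $0<\rho<\underline\rho$.*

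*(a) For all $C,\delta>0$ there are $K$ and a finite-dimensional, noise-free, balanced instance with $\|w^0-w^*\|\le1$ and $\sup_{i,w}\|\nabla F_i(w)-\nabla F(w)\|\le\delta$, on which every run of every combiner has*
$$\|x^k-w^*\|>C\rho^k\quad\text{for some }k\le K.$$

*(b) Suppose instead that each $F_i$ is the average of $\tau$ mini-batch losses, visited in the same order in every interval. There is $c_0>0$ such that, for every $K$, there is a finite-dimensional balanced instance with $w^0\ne w^*$ and with $\mu$-strongly convex, $\beta$-smooth quadratic mini-batch losses on which the following holds. For every combiner and every $k\le K$, every linear combination $w$ of the snapshots computed anywhere by time $k\tau$ satisfies*
$$\|w-w^*\|\ge c_0\,\rho^k\|w^0-w^*\|.$$

*For cloud-only combiners, both parts hold with $\underline\rho$ defined from $\rho_{\mathsf C}$.*

*Sketch of Proof:* The optimum has layers of size $\varrho^j$, with $\varrho>\rho$. Near the optimum, the phases act as in Lemma 2, so the network learns one layer per interval. Far from it, the network learns a bounded number of layers per interval. A run that obeys the bound $C\rho^k$ is far away for only a bounded number of intervals. See Appendix B. ∎

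Part (a) uses the most benign heterogeneous setting of [1]: no noise, $\zeta=0$, no intra-subnet diversity, and arbitrarily small $\delta$. Part (b) also covers the global model of a combiner that never brings its devices together. The contraction bound of Theorem 1 applies to the instances of part (b) as well, since its proof uses only the Lipschitz constants of the steps.

When $\eta=2/(\mu+\beta)$ we have $\bar r=0$ and $r_n=r$, so the two theorems match.

**Corollary 1 (Exact Rates).** *Let $\eta=2/(\mu+\beta)$. Suppose that $2\le\Delta\le\tau-4$, or that $\Delta=D\tau$ and $\tau\ge4$. The smallest rate achieved by combiners is $\rho_\star$. The smallest rate achieved by cloud-only combiners is $\rho_{\mathsf C}$.*

*Proof:* It remains only to achieve $\rho_{\mathsf C}$. The rule $x_i^{k+1}=\bar y^{k-D}$, with $w^0$ used while $k<D$, achieves $q^{1/(D+1)}$. For short delay, the rule $x_i^{k+1}=\bar u^k$ achieves $q_1$. ∎

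For smaller step sizes, the condition $r_n>\bar r$ holds once $n\eta(\beta-\mu)\ge16$. Bernoulli's inequality then gives
$$r_n^n\ge r^n\Big(1-\frac{128}{n\eta(\beta-\mu)}\Big).$$
Hence $\underline\rho\to\rho_\star$ whenever the phase factors stay fixed and $n\eta(\beta-\mu)\to\infty$ for each phase. An example is $\eta=1/\beta$ with phase lengths proportional to $\beta/\mu\to\infty$.

## V. Comparison with DFL

Assume the setting of Corollary 1. Put $\lambda_0=\ln(1/q)$ and $\lambda_\star=\ln(1/\rho_\star)$. Their reciprocals are the asymptotic numbers of intervals needed to divide the error by $e$, without and with delay.

### A. Short Delay

Fix $\tau$ and $\Delta$, put $d=\min\{\Delta/\tau,1/2\}$, and let $\beta/\mu\to\infty$, so that $\lambda_0\to0$. Expanding (1) gives
$$\lambda_\star=\lambda_0-2d(1-d)\lambda_0^2+\mathcal O(\lambda_0^3),\qquad \ln(1/\rho_{\mathsf C})=(1-d)\lambda_0. \tag{7}$$
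Thus cloud-only combiners lose a constant fraction of the speed, while the optimal combiner loses only a second-order term. That term cannot be removed. It also stops growing once the delay reaches half an interval.

For example, take $\tau=20$ and $\Delta=10$, as in the experiments of [1], and let $\beta/\mu=199$.

| Method | Rate per interval | Intervals relative to no delay |
|---|---|---|
| Hierarchical FedAvg without delay | 0.818 | 1 |
| Reflected combiner (optimal) | 0.832 | 1.09 |
| DFL with $a=0$ (optimal cloud-only) | 0.904 | 2 |

DFL can contract faster by taking $a>0$, but it pays in dispersion. Consider the balanced scalar instance $F_{\pm1}(w)=\frac\mu2w^2\mp\delta w$. Here $n$ local steps map $w$ to $r^nw\pm(1-r^n)\delta/\mu$. Hence DFL satisfies
$$\bar x^{k+1}=\big[(1-a)q_1+aq\big]\bar x^k,\qquad x_{\pm1}^k\to\pm\frac{a(1-q)}{1-aq}\cdot\frac\delta\mu .$$

Only $a=0$ brings the devices to $w^*=0$. By (7), matching the rate $\rho_\star$ requires
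$$1-a\le\frac{\rho_\star-q}{q_1-q}\le(2+o(1))\lambda_0 .$$
The limiting dispersion is then at least $(1/3-o(1))\delta/\mu$. This is a third of what the devices would have with no communication at all. The reflected combiner has the same rate and zero dispersion.

### B. Long Delay

Equation (2) reads $\lambda_0=\lambda_\star+\ln\cosh(D\lambda_\star)$. If $\lambda_0\le1$, then $D\lambda_\star\le2$, so $\ln\cosh(D\lambda_\star)=\Theta(D^2\lambda_\star^2)$. Therefore
$$\frac1{\lambda_\star}=\Theta\Big(\frac1{\lambda_0}+\frac D{\sqrt{\lambda_0}}\Big),\qquad \frac1{\ln(1/\rho_{\mathsf C})}=\frac{D+1}{\lambda_0}.$$
Keeping the local model in the combination, as [1] proposes, is thus worth a factor $\Theta(\min\{D,\lambda_0^{-1/2}\})$. In this regime $\lambda_0=\Theta(\tau\mu/\beta)$, and $\lambda_\star/\lambda_0\to1$ exactly when $D^2\lambda_0\to0$. Delay is therefore asymptotically free exactly when $\Delta=o(\sqrt{\tau\beta/\mu})$.

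## VI. Conclusion and Future Work

We found the best linear rate of local-global combining under delay, and an explicit combiner that attains it. The rate is exact at $\eta=2/(\mu+\beta)$ and asymptotically exact for long phases at smaller step sizes.

The lower bound concerns linear combinations of snapshots in high dimension, with $\tau$ and $\eta$ fixed. It does not cover coordinate-wise merge rules or changes to the local solver. We also do not claim that the noise and bias terms in Theorem 1 are optimal. It remains open to find the exact rate for short phases at small step sizes, and the best rate when a prescribed amount of dispersion is tolerated.

## Appendix A: Proof of Theorem 1

A local aggregation is an orthogonal projection for the stack norm. It fixes constant stacks and preserves averages. Hence each noise-free step is $r$-Lipschitz on stacks.

By Lemma 1, $\theta\in(0,1]$. So $M=(1-\theta)\bar T_{\tau_1}+\theta\bar T_\tau$ has Lipschitz constant at most $L_M=(1-\theta)q_1+\theta q<1$, and $w^\circ$ is well defined.

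**Equilibrium.** Rule (3) commutes with translations, so we may assume $w^\circ=0$. Put
$$u^\circ=T_{\tau_1}(0),\qquad y^\circ=T_\tau(0),\qquad z^\circ=\frac{\alpha}{\alpha-\gamma}\,y^\circ .$$
We have $\nu z^\circ=\frac{\alpha}{1-\alpha}y^\circ$ and $(1-\nu)(1-\alpha)=1+\gamma-2\alpha$. The first line of (3) therefore gives
$$h^\circ=\frac{1+\nu}{1-\alpha}\big[(1+\gamma-2\alpha)\bar u^\circ+\alpha\bar y^\circ\big]-\frac\alpha{1-\alpha}\,y^\circ .$$
The bracket equals $(1+\gamma-\alpha)M(0)=0$. Thus (3) maps $(u^\circ,y^\circ,z^\circ)$ to $(0,z^\circ)$.

**Contraction.** Let tildes denote deviations from this equilibrium. The noise has conditional mean zero. So each step multiplies the mean squared deviation by at most $r^2$ and adds at most $\eta^2\sigma^2$. It follows that
$$\mathbb E\|\tilde u^k\|^2\le q_1^2\,\mathbb E\|\tilde x^k\|^2+\tau\eta^2\sigma^2,\qquad \mathbb E\|\tilde y^k\|^2\le q^2\,\mathbb E\|\tilde x^k\|^2+\tau\eta^2\sigma^2. \tag{8}$$

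Define
$$\mathcal E_k=\|\tilde x^k\|^2+A\sum_{j=0}^{D-1}\rho_\star^{2j}\|\tilde z^{k-j}\|^2 .$$
At $k=0$ this is the quantity in the theorem. Since (3) is linear, (5) applies to the deviations. Using $\gamma=\rho_\star^{2D}$, we obtain
$$\mathcal E_{k+1}\le\frac{\alpha^2}\gamma\|\tilde y^k\|^2+(1+\gamma-2\alpha)\|\tilde u^k\|^2+A\sum_{j=1}^{D}\rho_\star^{2j}\|\tilde z^{k+1-j}\|^2 .$$
Now (8) and (4) give
$$\mathbb E\,\mathcal E_{k+1}\le\rho_\star^2\,\mathbb E\,\mathcal E_k+\Big(1+\frac{(\alpha-\gamma)^2}\gamma\Big)\tau\eta^2\sigma^2 .$$
Iterating this inequality proves the main bound.

**Location of the limit.** Put $X_t=T_t(w^*)$. Then $\|X_{t+1}-w^*\|\le r\|X_t-w^*\|+\eta\delta_*$. Hence, for $t\le\tau$,
$$\|X_t-\bar X_t\|\le\|X_t-w^*\|\le\eta\tau\delta_* .$$
Comparing the averaged update with a gradient step on $F$ from $\bar X_t$ gives
$$\|\bar X_{t+1}-w^*\|\le r\|\bar X_t-w^*\|+\eta\beta\|X_t-\bar X_t\| .$$
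So $\|\bar T_n(w^*)-w^*\|\le(1-r^n)\eta\tau\beta\delta_*/\mu$ for $n\le\tau$, and $\|M(w^*)-w^*\|\le(1-L_M)\eta\tau\beta\delta_*/\mu$.

Finally, $\|w^\circ-w^*\|\le\|M(w^*)-w^*\|/(1-L_M)$. This proves the bias bound, and it gives $w^\circ=w^*$ on balanced instances. ∎

## Appendix B: Proof of Theorem 2

**Step 1: the affine system.** For each phase, of length $n$, choose $g\in(\bar r,r_n)$. Let $\varrho$ be the value of $\rho_\star$ computed from the phase factors $g^n$. By continuity, we can take each $g$ close enough to $r_n$ that $\varrho>\rho$.

Apply Lemma 2 with these factors. Apply Lemma 3 to $U_c$ in the first phase, with option (iii′). For short delay, also apply it to $V_c$ in the second phase, with option (iii). Concatenating gives admissible operators $S_{c,0},\dots,S_{c,\tau-1}$ of some common width $B$. Put
$$p_{c,0}=(m,0),\qquad p_{c,t+1}=\hat S_{c,t}\,p_{c,t},\qquad v^*=[(m,0)],\qquad b_{c,t}=[p_{c,t+1}]-S_{c,t}[p_{c,t}].$$
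By (6), each $b_{c,t}$ is supported on $|j|\le B$.

The steps $v\mapsto S_{c,t}v+b_{c,t}$ carry $v^*$ through the points $[p_{c,t}]$. By option (iii′), Lemma 3(i) and Lemma 2,
$$\tfrac12\textstyle\sum_c[p_{c,t}]=v^*\quad\text{for }t=1\text{ and at the end of each phase.} \tag{9}$$
Call the composition of these steps over a phase its *phase map*. Its linear part is the product in Lemma 3. Its constant term is supported on $|j|\le B\tau$.

**Step 2: the losses.** Apply Lemma 4 with $R=1+\max_{c,t}\|[p_{c,t}]\|$. Put $w^0=0$ and $w^*=(0,v^*)$.

Suppose a device starts an interval within distance $1$ of $w^*$. We have $r_0<1$ and $\|S_{c,t}\|<1$. By Lemma 4(ii) and induction, after $t$ steps its clock is within $1$ of $cs_t$ and its second component is within $1$ of $[p_{c,t}]$. Its second component therefore follows the phase maps exactly.

In particular, the run from $w^*$ visits the points $(cs_t,[p_{c,t}])$. By (9) with $t=1$, we have $\nabla F(w^*)=0$, so $w^*$ is the minimizer. By (9) at the ends of the phases, the instance is balanced.

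Replacing each $F_c$ by $\xi^2F_c(\cdot/\xi)$ multiplies all runs, the minimizer and the gradient diversity by $\xi$. A small $\xi>0$ meets the two normalizations in part (a). It therefore suffices to work with the unscaled instance and to show that, for every $C'>0$, there is $K$ such that no run satisfies
$$\max_c\|x_c^k-w^*\|\le C'\rho^k\quad\text{for all }k\le K. \tag{10}$$

**Step 3: one layer per interval.** Choose $k_0\ge0$ with $C'\rho^{k_0}\le1$, and put $N=B\tau(k_0+1)$. Choose $K\ge k_0$ with $\varrho^{N+K+D+1}>C'\rho^K$. Suppose that (10) holds.

By Lemma 4(i), every model computed by time $t$ is supported on $|j|\le Bt$, whatever the combiner does. Say that a model lies in a subspace of $\mathcal H$ if both of its $\mathcal H$-components do. We claim that, for $k\le K$,
$$x_c^k\in\mathcal K_{c,N+k},\qquad u_c^k\in\mathcal L_{N+k+D},\qquad y_c^k\in\mathcal K_{c,N+k+1}. \tag{11}$$

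For $k\le k_0$, all three snapshots lie in $\mathcal L_N$, so the claim holds. Assume it up to some $k$ with $k_0\le k<K$.

For $j\le k+1-D$, the snapshots $x^j,u^j,y^{j-1}$ of both devices lie in $\mathcal L_{N+j+D}$. Hence $\mathcal G_k\subset\mathcal L_{N+k+1}\subset\mathcal K_{c,N+k+1}$. The snapshots of subnet $c$ itself also lie in $\mathcal K_{c,N+k+1}$. For $u_c^j$, this uses $D=1$ under short delay and $u_c^j=x_c^j$ under long delay. By Definition 1, $x_c^{k+1}\in\mathcal K_{c,N+k+1}$.

By (10), $x_c^{k+1}$ is within distance $1$ of $w^*$. So interval $k+1$ follows the phase maps, whose constant terms lie in $\mathcal L_N$. Lemmas 2 and 3(ii) now give the other two inclusions for $k+1$. This proves (11).

In particular, $x_c^K\in\mathcal L_{N+K+D}$. Layer $N+K+D+1$ of $v^*$ has norm $\varrho^{N+K+D+1}>C'\rho^K$, which contradicts (10).

**Step 4: finite dimension.** Let $\mathcal W$ be spanned by the clock coordinate, the layers $|j|\le B\tau(K+1)$, and the vectors $[p_{c,t}]$. Restrict the losses to $\mathcal W$. This projects their gradients orthogonally onto $\mathcal W$, so it preserves strong convexity, smoothness and the diversity bound.

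Along the run from $w^*$, and along any run from $0$ through interval $K$, the unrestricted steps already land in $\mathcal W$. These runs are therefore unchanged. This proves (a).

**Step 5: fixed-order mini-batches.** Work on $\mathcal H^2$, without a clock. Put $a_{c,t}=[p_{c,t}]$ if $t$ is the end of a phase, and $a_{c,t}=v^*$ otherwise. Let $f_{c,t}$ be a quadratic whose gradient step is
$$v\mapsto S_{c,t}(v-a_{c,t})+a_{c,t+1}.$$
Its Hessian $(I-S_{c,t})/\eta$ has spectrum in $(\mu,\beta)$.

The composition of these steps over a phase has the same linear part as the phase map, and agrees with it at one point. The two are therefore equal everywhere. Moreover,
$$-\eta\sum_{c,t}\nabla f_{c,t}(v^*)=\sum_{c,t}S_{c,t}(v^*-a_{c,t})+\sum_{c,t}(a_{c,t+1}-v^*).$$
The second sum vanishes by (9). In the first sum, only the first step of the second phase can contribute. There $S_{c,t}$ does not depend on $c$, so this sum also vanishes by (9). Thus $w^*=v^*$ and the instance is balanced.

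The phase maps now apply from every starting point. So (11) holds for all $k$, with $N=B\tau$, and without assuming (10). Every snapshot computed by time $k\tau$ lies in $\mathcal L_{N+k+D}$. The distance of $v^*$ from this subspace is $\varrho^{N+k+D+1}\|v^*\|$, which gives the bound with $c_0=\varrho^{N+D+1}$.

To reach finite dimension, restrict to the span of the vectors $a_{c,t}$, the layers $|j|\le B\tau(K+1)$, and all iterates produced within one interval from a point of those layers. The steps are affine, so this span is finite-dimensional. As in Step 4, the relevant runs are unchanged. This proves (b).

**Step 6: cloud-only combiners.** Let $\varrho>\rho$ be the value of $\rho_{\mathsf C}$ computed from the factors $g^n$, which we again denote by $q_1,q_2$ or $q$. We replace the operators of Lemma 2 as follows.

For long delay, take $U_c=Z^{D+1}$. Then $q\hat U_cm=m$.

For short delay, take $U_c=O_cZ$ and $V_c=O_c'Z$, where $O_c$ and $O_c'$ are rotations of $\mathbb R^2$. The vectors $q_1\hat U_cm$ and $q_1q_2\hat V_c\hat U_cm$ have norms $q_1/\varrho\ge1$ and $q_1q_2/\varrho^2\ge1$. Choose the rotations so that both vectors have first coordinate $1$, using opposite angles in the two subnets. Each vector then averages to $m$ over $c$.

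Steps 1–5 now apply with (11) replaced by
$$x_c^k\in\mathcal L_{N+k},\qquad u_c^k\in\mathcal L_{N+k+D},\qquad y_c^k\in\mathcal L_{N+k+1+D}.$$
Indeed, these inclusions give $\mathcal G_k\subset\mathcal L_{N+k+1}$, so a cloud-only combiner has $x_c^{k+1}\in\mathcal L_{N+k+1}$. Lemma 3(ii) gives the other two inclusions. ∎

## Appendix C: Lemmas and Auxiliary Results

### Proof of Lemma 1

If $\Delta\le\tau/2$, then $\gamma=\rho_\star^2$ and $q_1\le q_2<1$. So $\alpha>\gamma$, and (1) gives
$$1+\gamma-2\alpha=\gamma(q_1^{-2}-q_2^{-2})\ge0 .$$
The left side of (4) is then $\gamma q_1^2/q_2^2+\gamma(1-q_1^2/q_2^2)=\gamma$.

If $\Delta>\tau/2$, then $\alpha>\gamma$ and $1+\gamma-2\alpha=0$. The equation for $\rho_\star$ reads $\alpha q=\rho_\star^{D+1}$, which gives (4).

For (5), expanding the squares shows that all $x,y$ satisfy
$$\gamma(1-\gamma)\|x\|^2+\|\alpha y-\gamma x\|^2=(1-\gamma)\alpha^2\|y\|^2+\gamma\|x-\alpha y\|^2 .$$
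Take $x=x^+$ and divide by $\gamma(1-\gamma)$. By (3),
$$\|x^+\|^2+A\|z^+\|^2=\frac{\alpha^2}\gamma\|y\|^2+\frac{(1-\alpha)^2}{1-\gamma}\|h\|^2 .$$
Constant stacks are orthogonal to stacks with zero average, and $0<\nu\le1$. Hence
$$\|h\|^2=\|(1-\nu^2)\bar u+\nu^2\bar z\|^2+\nu^2\|z-\bar z\|^2\le(1-\nu^2)\|u\|^2+\nu^2\|z\|^2 .$$
Finally, $(1-\alpha)^2(1-\nu^2)=(1-\gamma)(1+\gamma-2\alpha)$ and $(1-\alpha)^2\nu^2=(1-\gamma)\gamma A$. ∎

### Proof of Lemma 2

For an angle $\psi$ chosen below, put
$$e_c=(\cos\psi,\ c\sin\psi),\qquad W_c=Z\,e_ce_c^\top+(I-e_ce_c^\top),\qquad\mathcal K_{c,n}=W_c^D\mathcal L_n .$$
The operator $W_c$ shifts the $e_c$-component by one layer and fixes the perpendicular component. It is banded and orthogonal, and it commutes with $Z$. The stated inclusions for $\mathcal K_{c,n}$ follow. The symbol $\hat W_c$ is symmetric, and for every integer $j$,
$$\|\hat W_c^jm\|^2=\varrho^{-2j}\cos^2\psi+\sin^2\psi. \tag{12}$$

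We construct the operators for $c=+1$ and drop the index. Those for $c=-1$ are their conjugates by $\operatorname{diag}(1,-1)$, which fixes $m$ and exchanges $W_{+1}$ and $W_{-1}$. Two mirror images average to $m$ exactly when their first coordinate is $1$. We use the following fact: if $p,p'\in\mathbb R^2$ and $\|p\|\|p'\|\ge1$, then some rotation $O$ satisfies $\langle p',Op\rangle=1$.

*Short delay.* Put $U=OZW^{-1}$ and $V=WO'$, with rotations $O,O'$. The identities for the subspaces hold for any choice of rotations. The two first coordinates are
$$\langle m,\ O\,q_1\varrho^{-1}\hat W^{-1}m\rangle\qquad\text{and}\qquad\langle\hat Wm,\ O'q_1q_2\hat Um\rangle .$$
By (12), we can make both equal to $1$, choosing first $O$ and then $O'$, provided that
$$q_1^2P\ge1\quad\text{and}\quad q_1^2q_2^2PQ\ge1,$$
where $P=\cos^2\psi+\varrho^{-2}\sin^2\psi$ and $Q=\varrho^{-2}\cos^2\psi+\sin^2\psi$.

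Note that $P+Q=1+\varrho^{-2}$, and that $P$ ranges over $[1,\varrho^{-2}]$ as $\psi$ varies.

- If $q_1\le q_2$, choose $P=q_1^{-2}$. Then (1) gives $Q=q_2^{-2}$, and both conditions hold with equality.
- If $q_1>q_2$, choose $\psi=\pi/4$. Then (1) gives $P=Q=1/(q_1q_2)$, and both conditions hold again.

*Long delay.* Take $\psi=\pi/4$ and $U=W^DOZW^{-D}$. Then $U\mathcal K_n=\mathcal K_{n+1}$. The first coordinate of $q\hat Um$ is $\langle\hat W^Dm,\ O\,q\varrho^{-1}\hat W^{-D}m\rangle$. By (12) and (2), the product of the two norms is
$$\frac{q\,(1+\varrho^{2D})}{2\varrho^{D+1}}=1 .$$
So a suitable rotation $O$ exists. ∎

### Proof of Lemma 3

*One small turn.* Let $e,e'\in\mathbb R^2$ be unit vectors at an angle $\phi\le8/n$, and put $p=ge'-\bar re$. Since $0<g-\bar r<\hat r$,
$$0<\|p\|^2=(g-\bar r)^2+2g\bar r(1-\cos\phi)<\hat r(r_n-\bar r)+\frac{64r\bar r}{n^2}=\hat r^2 .$$
Let $\Omega$ be a reflection with $\Omega e=p/\|p\|$. Then $\Sigma=\bar rI+\|p\|\Omega$ is admissible and $\Sigma e=ge'$. We let such $2\times2$ matrices act on $\mathcal H\oplus\mathcal H$ with scalar blocks.

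*The product.* Put $n'=n$ under option (iii), and $n'=n-2$ under option (iii′). Let $n_1=\lfloor n'/2\rfloor$ and $n_2=n'-n_1$. Both are at least $n/5$, so $\pi/(2n_i)<8/n$.

Use $n_1$ small turns to carry $(1,0)$ to $g^{n_1}(0,1)$, and call their product $M_1$. Use $n_2$ small turns to carry $(0,1)$ to $g^{n_2}(1,0)$, and call their product $M_2$. Conjugate each of these last $n_2$ steps by $\operatorname{diag}(U_c,I)$, which keeps them banded and admissible. The product of the $n'$ steps is
$$\operatorname{diag}(U_c,I)\,M_2\,\operatorname{diag}(U_c^{-1},I)\,M_1 .$$

This product maps $(v,0)$ to $(g^{n'}U_cv,0)$. Its blocks are linear combinations of $I$, $U_c$ and $U_c^{-1}$. If $\mathcal K\subset U_c\mathcal K$, then $U_c^{-1}\mathcal K\subset\mathcal K$, so all three operators map $\mathcal K$ into $U_c\mathcal K$. The first step does not depend on $c$. This proves the lemma with option (iii).

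*Option (iii′).* We prepend two steps whose product is $g^2I$. For an integer $L\ge1$, put
$$X=\frac{Z^L+Z^{-L}}2,\qquad Y=\frac{Z^L-Z^{-L}}2,\qquad \Omega_c=\begin{pmatrix}X&-cY\\ cY&-X\end{pmatrix}.$$
We have $X^\top=X$, $Y^\top=-Y$, $XY=YX$ and $X^2-Y^2=I$. Hence $\Omega_c$ is self-adjoint and $\Omega_c^2=I$. With $\epsilon=2(1-g)/(\varrho^L+\varrho^{-L})$, set
$$S_{c,0}=gI+\epsilon\,\Omega_c,\qquad S_{c,1}=\frac{g^2}{g^2-\epsilon^2}\,(gI-\epsilon\,\Omega_c).$$
Both operators tend to $gI$ in norm as $L\to\infty$, so they are admissible for large $L$. Their product is $g^2I$, and
$$\tfrac12\textstyle\sum_c\hat S_{c,0}(m,0)=\Big(g+\epsilon\,\dfrac{\varrho^L+\varrho^{-L}}2\Big)(m,0)=(m,0).\qquad∎$$

### Proof of Lemma 4

Fix $r_0\in(\bar r,r)$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$, and supported in $(-2,2)$. For $\epsilon\in(0,1)$ and $\ell>1$, put $H=4\ell r_0^{-\tau}$ and
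$$\chi(v)=\varphi\big(\epsilon\ln(1+\|v\|^2)\big),\qquad Q_{c,t}(v)=\tfrac12\langle v,(S_{c,t}-r_0I)v\rangle+\langle b_{c,t},v\rangle,$$
$$\Phi_c(s,v)=\frac{r_0}2\big(s^2+\|v\|^2\big)+cHs+\sum_{t=0}^{\tau-1}\varphi\Big(\frac{s-cs_t}\ell\Big)\,\chi(v)\,Q_{c,t}(v).$$
Define $F_c(w)=\big(\frac12\|w\|^2-\Phi_c(w)\big)/\eta$, so that $G_c=\nabla\Phi_c$. We must show that $\nabla^2\Phi_c$ is admissible everywhere.

Since $s_{t+1}-s_t=Hr_0^t\ge4\ell$, at most one term of the sum is active near any point. With constants independent of $\epsilon$, $\ell$ and $v$, we have
$$\|\nabla\chi\|=\mathcal O\Big(\frac\epsilon{1+\|v\|}\Big),\qquad\|\nabla^2\chi\|=\mathcal O\Big(\frac\epsilon{(1+\|v\|)^2}\Big),$$
$$|Q_{c,t}|=\mathcal O\big((1+\|v\|)^2\big),\qquad\|\nabla Q_{c,t}\|=\mathcal O(1+\|v\|).$$
The product rule gives $\nabla^2(\chi Q_{c,t})=\chi\,(S_{c,t}-r_0I)+\mathcal O(\epsilon)$, uniformly in $v$.

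For fixed $\epsilon$, the function $\chi$ has bounded support, so $\chi Q_{c,t}$ and its gradient are bounded. Each derivative in $s$ contributes a factor $1/\ell$. At every point there are therefore $t$ and $\omega\in[0,1]$ such that
$$\nabla^2\Phi_c=\operatorname{diag}\big(r_0,\ (1-\omega)r_0I+\omega S_{c,t}\big)+\mathcal O(\epsilon)+\mathcal O_\epsilon(1/\ell).$$

The spectrum of the first term lies in a fixed compact subset of $(1-\eta\beta,1-\eta\mu)$. Choose $\epsilon$ small, with $\epsilon\ln(1+R^2)<1$, and then choose $\ell$ large. Then $\nabla^2\Phi_c$ is admissible everywhere. Hence $\mu I\preceq\nabla^2F_c\preceq\beta I$.

The term $\frac{r_0}{2}(s^2+\|v\|^2)$ is common to both $\Phi_c$, and the other terms have bounded gradients. So $\nabla F_{+1}-\nabla F_{-1}$ is bounded. Property (i) holds because $\nabla\chi(v)$ is a multiple of $v$. Near any point described in (ii), both cutoffs in the $t$th term equal $1$ and the other terms of the sum vanish. Differentiating gives (ii). ∎
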